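# A SHORT SUPERMARTINGALE PROOF OF THE CONVERGENCE GUARANTEE FOR FLAME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

FLAME is a low-rank gradient projection optimizer whose mean squared gradient norm decays at rate $\mathcal O(T^{-1/2})$ without an almost-sure bound on the gradient noise. The main obstacle to proving this is the correlation between the current gradient and the accumulated second-moment state. The existing proof splits the adaptive denominator into its historical terms and estimates a mixed moment for every pair of steps. We give a shorter proof that leaves the denominator intact. When the squared gradients not yet observed are replaced by the bound on their mean, the denominator becomes a supermartingale, and one telescoping sum controls the correlation. The argument is self-contained and recovers the FLAME theorem with its original assumptions, step size and constants. It also sharpens the bound, by a factor that approaches about 63 at $\beta_2=0.999$ as the stability constant tends to zero.

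## 1 INTRODUCTION

Optimizer states account for much of the memory used to train large language models, because Adam (Kingma & Ba, 2014) stores two statistics per parameter. Low-rank gradient projection lowers this cost by keeping the statistics only for a low-dimensional image of each gradient (Zhao et al., 2024; Hao et al., 2024).

FLAME (Anonymous, 2026) is a recent method of this kind. At each step it draws a Gaussian projection and divides the projected gradient by the square root of the preceding second-moment estimate. The main theorem of that paper, its Theorem 6, gives an explicit $\mathcal O(T^{-1/2})$ bound on the mean squared gradient norm for every fixed decay rate $\beta_2\in(0,1)$.

Although the update is simple, the proof takes five lemmas. The hardest of them handles the dependence of the gradient and the denominator on the same past samples. It replaces the square root of a weighted average by a sum of square roots. This creates a separate correlation for every past step and new weights that no longer sum to one, and both must then be estimated.

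We show that this splitting is unnecessary. We start from a deterministic denominator and insert the observed squared gradients one at a time, in chronological order. By concavity of the square root, no insertion increases the denominator in conditional expectation. The only error comes from the change in the gradient norm during that one step, and these errors form a geometric series.

This paper makes three contributions:

1. We prove an elementary inequality that replaces an Adam-style random denominator by a constant (Proposition 1).
2. We combine it with one moment computation and the usual descent inequality to prove the FLAME theorem in full (Corollary 4).
3. We obtain a sharper bound along the way, valid for every constant step size (Theorem 3).

## 2 RELATED WORK

**Low-Rank Gradient Projection.** GaLore (Zhao et al., 2024) selects its subspace by singular value decomposition, while Flora (Hao et al., 2024) and GoLore (He et al., 2025) use random subspaces. LDAdam (Robert et al., 2025) obtains guarantees for an adaptive method with error feedback.

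The closest work is Appendix B.6 of Anonymous (2026), which is, to our knowledge, the only earlier proof of the theorem studied here. We keep several of its ideas: the row-wise view, the one-step moment bounds, the use of the total second moment to dominate every denominator, the slow variation of the gradient norm, and the linearization of the reciprocal. We reprove each of these where it is used. Our contribution is the argument that replaces its analysis of the history.

**Convergence of Adam.** Delayed second-moment estimates appear in AdaShift (Zhou et al., 2019), Delayed Adam (Savarese et al., 2019) and ADOPT (Taniguchi et al., 2024). Savarese et al. assume uniformly bounded stochastic gradients, so their denominator has a deterministic upper bound. ADOPT needs only a bounded second moment, but controls the weaker quantity $\min_t(\mathbb E\|\nabla f(\boldsymbol\theta_t)\|^{4/3})^{3/2}$. Neither result therefore yields the FLAME theorem.

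Our technique has several precedents. Ward et al. (2020) and Défossez et al. (2022) use surrogate denominators, in which recent squared gradients are replaced by their conditional means or by bounds on them, to separate a stochastic gradient from its own step size. Wang et al. (2023) simplify the analysis of AdaGrad by telescoping a quantity that couples the squared gradient norm with the denominator. Exchanging summands one at a time goes back to Lindeberg (1922). We use the whole chain of surrogates as a supermartingale. The final descent argument is the standard one for SGD (Ghadimi & Lan, 2013).

## 3 ANALYSIS OF THE ADAPTIVE DENOMINATOR

### 3.1 Preliminaries

**FLAME.** The parameters are $\boldsymbol\theta=(\mathbf X^1,\dots,\mathbf X^p,\mathbf X^{\rm norm})$, with matrices $\mathbf X^l\in\mathbb R^{m_l\times n_l}$ and an uncompressed vector $\mathbf X^{\rm norm}$. Norms and inner products are Euclidean over all entries. Fix a rank $r$, a decay rate $\beta_2\in(0,1)$, a constant $\epsilon>0$ and a deterministic starting point $\boldsymbol\theta_1$. Put $n=\max_l n_l$.

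Let $\mathcal F_t$ be generated by the randomness of steps $1,\dots,t$, and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$. At step $t$, FLAME receives a stochastic gradient $\mathbf G_t$ of the objective $f$ at $\boldsymbol\theta_t$. For each layer $l$, it draws an $n_l\times r$ projection with i.i.d. $\mathcal N(0,1/r)$ entries, independently of $(\mathcal F_{t-1},\mathbf G_t)$.

**Row-wise Analysis.** Let $a$ range over the rows of all the matrices and the entries of $\mathbf X^{\rm norm}$, the latter viewed as rows of length one. Let $\boldsymbol\Omega_t^a$ be the projection of the layer containing row $a$, with $\boldsymbol\Omega_t^a=1$ for an uncompressed entry. The projected gradient and the bias-corrected second moment are

$$
\mathbf U_{t,a}=\mathbf G_{t,a}\boldsymbol\Omega_t^a,\qquad
\hat{\mathbf V}_{t,a}=\sum_{s=1}^t w_{t,s}\,\mathbf U_{s,a}^{\odot2},\qquad
w_{t,s}=\frac{(1-\beta_2)\beta_2^{t-s}}{1-\beta_2^t}.
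$$

The update is $\boldsymbol\theta_{t+1}=\boldsymbol\theta_t-\alpha\mathbf D_t$, where $\mathbf D_1=0$ and, with element-wise division,

$$
\mathbf D_{t,a}=\frac{\mathbf U_{t,a}}{\sqrt{\hat{\mathbf V}_{t-1,a}+\epsilon}}\,(\boldsymbol\Omega_t^a)^\top\qquad(t\ge2).
$$

We need only two properties of the nonnegative weights $w_{t,s}$:

$$
\sum_{s=1}^t w_{t,s}=1,\qquad
\sum_{s=1}^k w_{t,s}=\beta_2^{t-k}\,\frac{1-\beta_2^k}{1-\beta_2^t}\le\beta_2^{t-k}\quad(k\le t).
\tag{1}
$$

**Challenges and Analysis Overview.** The analysis involves three scalar sequences:

$$
A_t=\|\nabla f(\boldsymbol\theta_t)\|^2,\qquad
Y_t=\sum_a\|\mathbf U_{t,a}\|^2,\qquad
H_t=\Big(\epsilon+\sum_{s=1}^t w_{t,s}Y_s\Big)^{1/2}.
\tag{2}
$$

The descent inequality bounds the sum of $\mathbb E[A_{t+1}/H_t]$, whereas the theorem concerns the sum of $\mathbb EA_{t+1}$. A bound on $\mathbb EH_t^2$ does not make the two comparable, since the gradient might be large only on a rare event where $H_t$ is also large. What limits this effect is that $A_t$ changes slowly.

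### 3.2 Can the Random Denominator Be Replaced by a Constant?

It can, at a cost proportional to the one-step change of the numerator. The statement below holds for arbitrary sequences and does not involve the optimizer. Appendix A contains every proof.

**Proposition 1** *Let $B,\delta\ge0$, and suppose that for every $k\ge1$:*

*(i) $Y_k\ge0$ is $\mathcal F_k$-measurable and $\mathbb E_kY_k\le B^2$;*

*(ii) $A_k\ge0$ is bounded and $\mathcal F_{k-1}$-measurable, and $\mathbb E(A_{k+1}-A_k)^2\le\delta^2$.*

*Define $H_t$ from the $Y_s$ as in (2), and let $H=\sqrt{B^2+\epsilon}$. Then, for every $t\ge1$,*

$$
\mathbb EA_{t+1}\le H\,\mathbb E\Big[\frac{A_{t+1}}{H_t}\Big]+\frac{\sqrt2\,B\delta}{H(1-\sqrt{\beta_2})}.
$$

For $A_k\equiv1$ and $\delta=0$, this is Jensen's inequality $\mathbb E[1/H_t]\ge1/H$. Equality then holds when $Y_k\equiv B^2$, so the leading factor $H$ cannot be lowered.

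## 4 MAIN RESULT

**Convergence Guarantee.** We work under Assumption 5 of Anonymous (2026). As in equation (39) of that paper, the conditions on $\mathbf G_t$ are understood to hold given the past of the algorithm.

**Assumption 2** *The objective and the stochastic gradients satisfy the following.*

*(i) $f\ge f_\star$, and $\nabla f$ is $L$-Lipschitz.*

*(ii) Almost surely, for every $t$,*

$$
\mathbb E_t\mathbf G_t=\nabla f(\boldsymbol\theta_t),\qquad
\|\nabla f(\boldsymbol\theta_t)\|\le R,\qquad
\mathbb E_t\|\mathbf G_t-\nabla f(\boldsymbol\theta_t)\|^2\le\sigma^2.
$$

Under this assumption, we write

$$
\Delta=f(\boldsymbol\theta_1)-f_\star,\quad
B=\sqrt{R^2+\sigma^2},\quad
H=\sqrt{B^2+\epsilon},\quad
\kappa=\frac{n+r+1}{r},\quad
M=B\sqrt{\kappa/\epsilon}.
$$

**Theorem 3** *Under Assumption 2, for every $\alpha>0$ and $T\ge1$,*

$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(\boldsymbol\theta_t)\|^2
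\le\frac{\|\nabla f(\boldsymbol\theta_1)\|^2}{T}
+H\Big(\frac{\Delta}{\alpha T}+\frac{\alpha LM^2}{2}\Big)
+\frac{2\sqrt2\,\alpha LMRB}{H(1-\sqrt{\beta_2})}.
\tag{3}
$$

Enlarging the constants in (3) and inserting the original step size gives the FLAME theorem.

**Corollary 4 (Theorem 6 of Anonymous, 2026)** *Let*

$$
C_0=B\sqrt{1-\beta_2}+\sqrt\epsilon\,(1-\sqrt{\beta_2}),\qquad
C_1=\kappa C_0^2+8R\sqrt{\epsilon\kappa(1-\beta_2)}.
$$

*Under Assumption 2, the step size $\alpha=\sqrt{2\epsilon C_0^2\Delta/(LTB^2C_1)}$ gives*

$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(\boldsymbol\theta_t)\|^2
\le\frac{\|\nabla f(\boldsymbol\theta_1)\|^2}{T}
+\frac{\sqrt{2LB^2C_1\Delta}}{\sqrt{\epsilon T}\,(1-\sqrt{\beta_2})}
=\mathcal O(T^{-1/2}).
$$

The statement covers the algorithm as originally analyzed, including bias correction, multiple layers, the uncompressed block and the idle first step.

## 5 COMPARISON WITH THE ORIGINAL PROOF

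**Proof structure.** Table 1 shows where the two arguments differ. The one-step moment bounds are the same in both. The saving lies in the treatment of the history, where the one-step inequality (6) replaces the multi-step drift bound, the two-time mixed moments and both estimates on square-rooted weights.

Table 1: Components of the two proofs. Numbers in the middle column refer to Anonymous (2026).

| Component | Original proof | This paper |
|---|---|---|
| One-step moments | Lemmas 10–12 | Lemma 5 |
| Square root of the state | Split into one term per past step, (60) | Kept whole |
| Change in the gradient norm | Bounded over every lag, (55)–(56) | Bounded over one step |
| Correlation with the history | Gradient norm moved to each past step and back, (57)–(59) | One telescoping sum |
| Bias correction | Plain and lag-weighted sums of square-rooted weights, (61)–(63) | Only (1) is needed |

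**Constants.** Splitting the square root also loses accuracy. In place of $H=\sqrt{B^2+\epsilon}$, the original proof obtains $WB+\sqrt\epsilon$, where $W=\sqrt{1-\beta_2}/(1-\sqrt{\beta_2})$. At the step size of Corollary 4, the ratio of the original $T^{-1/2}$ term to that of (3) tends to $W$ as $\epsilon\to0$. For $\beta_2=0.999$, $W\approx63$. Our bound still depends on $\beta_2$ through its last term, and on $1/\epsilon$ through $M$.

## 6 CONCLUSION

We gave a short proof of the convergence guarantee for FLAME. Revealing the terms of the second-moment average in chronological order turns the adaptive denominator into a supermartingale, which reduces its correlation with the gradient to a geometric series. What remains is a Gaussian moment computation and the descent argument for SGD. The resulting bound implies the original theorem and improves its constant.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI system.

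## REPRODUCIBILITY STATEMENT

Section 3.1 specifies the algorithm and Section 4 lists the hypotheses. Appendix A uses no lemma of Anonymous (2026) and no numerical computation.

## A PROOFS

### A.1 Proof of Proposition 1

Fix $t$. For $0\le k\le t$, replace $Y_{k+1},\dots,Y_t$ by $B^2$ in the definition of $H_t$, and subtract $H$. Since the weights sum to one, the result is

$$
Z_k=\Big(H^2+\sum_{s=1}^k w_{t,s}(Y_s-B^2)\Big)^{1/2}-H.
\tag{4}
$$

Thus $Z_0=0$ and $Z_t=H_t-H$. For $1\le k\le t$, we have

$$
\mathbb E_kZ_k\le Z_{k-1},\qquad
\mathbb EZ_k^2\le\sum_{s=1}^k w_{t,s}\,\mathbb E|Y_s-B^2|\le2B^2\beta_2^{t-k}.
\tag{5}
$$

The first bound follows from Jensen's inequality for the square root and $\mathbb E_kY_k\le B^2$. The second uses $(\sqrt x-\sqrt y)^2\le|x-y|$, then $|Y_s-B^2|\le Y_s+B^2$ and (1).

Since $A_k$ is nonnegative and $\mathcal F_{k-1}$-measurable, (5) and the Cauchy–Schwarz inequality give

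$$
\begin{aligned}
\mathbb E[A_{k+1}Z_k]&=\mathbb E[A_k\,\mathbb E_kZ_k]+\mathbb E[(A_{k+1}-A_k)Z_k]\\
&\le\mathbb E[A_kZ_{k-1}]+\sqrt2\,B\delta\,\beta_2^{(t-k)/2}.
\end{aligned}
\tag{6}
$$

Summing over $k=1,\dots,t$ yields $\mathbb E[A_{t+1}Z_t]\le\sqrt2\,B\delta/(1-\sqrt{\beta_2})$.

Finally, the inequality $x+1/x\ge2$ at $x=H_t/H$ reads $1\le H/H_t+Z_t/H$. Multiplying it by $A_{t+1}$ and taking expectations proves the claim. □

### A.2 Proof of Theorem 3

We use $A_t,Y_t,H_t$ from (2), and write $\mathbf g_t=\nabla f(\boldsymbol\theta_t)$.

#### A.2.1 Supporting Lemma

**Lemma 5 (One-step moments)** *For $t\ge1$, $\mathbb E_tY_t\le B^2$ and $\mathbb E_t\|\mathbf D_t\|^2\le M^2$. For $t\ge2$, $\mathbb E_t\langle\mathbf g_t,\mathbf D_t\rangle\ge A_t/H_{t-1}$.*

**Proof of Lemma 5.** Let $\mathbb E'$ denote expectation given $\mathcal F_{t-1}$ and $\mathbf G_t$. Fix a row $a$ of layer $l$, put $\mathbf u=\mathbf G_{t,a}$, and let $\boldsymbol\omega_1,\dots,\boldsymbol\omega_r$ be the columns of $\boldsymbol\Omega_t^a$. Each $\mathbf u\boldsymbol\omega_j$ is $\mathcal N(0,\|\mathbf u\|^2/r)$, so $\mathbb E'\|\mathbf U_{t,a}\|^2=\|\mathbf u\|^2$.

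The vectors $\boldsymbol\xi_j=(\mathbf u\boldsymbol\omega_j)\boldsymbol\omega_j^\top$ are conditionally independent with mean $\mathbf u/r$. Rotating $\mathbf u$ onto a coordinate axis and using the Gaussian fourth moment gives $\mathbb E'\|\boldsymbol\xi_j\|^2=(3+n_l-1)\|\mathbf u\|^2/r^2$. Hence $\mathbb E'\|\boldsymbol\xi_j-\mathbf u/r\|^2=(n_l+1)\|\mathbf u\|^2/r^2$.

For $t\ge2$, we have $\mathbf D_{t,a}=\sum_j\lambda_j\boldsymbol\xi_j$, where $\lambda_j=((\hat{\mathbf V}_{t-1,a})_j+\epsilon)^{-1/2}$ is $\mathcal F_{t-1}$-measurable. The entries of $\hat{\mathbf V}_{t-1}$, over all rows, are nonnegative and sum to $H_{t-1}^2-\epsilon$. Therefore the $\lambda_j$ and their average $\bar\lambda_a$ lie in $[1/H_{t-1},\,\epsilon^{-1/2}]$. Adding means and variances,

$$
\mathbb E'\mathbf D_{t,a}=\bar\lambda_a\mathbf u,\qquad
\mathbb E'\|\mathbf D_{t,a}\|^2=\Big(\bar\lambda_a^2+\frac{n_l+1}{r^2}\sum_{j=1}^r\lambda_j^2\Big)\|\mathbf u\|^2\le\frac\kappa\epsilon\|\mathbf u\|^2.
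$$

An uncompressed entry has $\mathbf U_{t,a}=\mathbf u$ and $\mathbf D_{t,a}=\bar\lambda_a\mathbf u$, with $\bar\lambda_a$ in the same interval. It obeys the same bounds because $\kappa\ge1$.

Now sum over $a$ and apply $\mathbb E_t$. The first two claims follow from $\mathbb E_t\|\mathbf G_t\|^2\le R^2+\sigma^2=B^2$ and $\mathbf D_1=0$. The third follows from $\mathbb E_t\langle\mathbf g_t,\mathbf D_t\rangle=\sum_a\bar\lambda_a\|\mathbf g_{t,a}\|^2$. □

#### A.2.2 Convergence Proof

Smoothness gives $f(\boldsymbol\theta_{t+1})\le f(\boldsymbol\theta_t)-\alpha\langle\mathbf g_t,\mathbf D_t\rangle+\frac12L\alpha^2\|\mathbf D_t\|^2$. Sum over $t=2,\dots,T$, use $\boldsymbol\theta_2=\boldsymbol\theta_1$ and $f\ge f_\star$, and take expectations. By Lemma 5,

$$
\sum_{t=2}^T\mathbb E\Big[\frac{A_t}{H_{t-1}}\Big]\le\frac\Delta\alpha+\frac{\alpha TLM^2}{2}.
\tag{7}
$$

Each $A_k$ is $\mathcal F_{k-1}$-measurable and lies in $[0,R^2]$, and

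$$
|A_{k+1}-A_k|\le2R\|\mathbf g_{k+1}-\mathbf g_k\|\le2RL\alpha\|\mathbf D_k\|.
$$

By Lemma 5, Proposition 1 therefore applies with $\delta=2RL\alpha M$. For every $t\ge2$ it gives

$$
\mathbb EA_t\le H\,\mathbb E\Big[\frac{A_t}{H_{t-1}}\Big]+\frac{2\sqrt2\,\alpha LMRB}{H(1-\sqrt{\beta_2})}.
$$

Summing this with (7), adding $A_1$ and dividing by $T$ proves (3). □

### A.3 Proof of Corollary 4

The formula for $\alpha$ presupposes $L,B>0$. If $\Delta=0$, then $\alpha=0$, the iterates stay at a minimizer, and the left side is zero. Assume $\Delta>0$.

Put $q=1-\sqrt{\beta_2}$ and $b=\sqrt{1-\beta_2}$, so that $q\le b$ and $C_0=bB+q\sqrt\epsilon$. Since $H\le B+\sqrt\epsilon\le\sqrt2\,H$, we have

$$
qH\le C_0\le\sqrt2\,bH.
$$

Use $H\le C_0/q$ in the second term of (3), and $1/H\le\sqrt2\,b/C_0$ in the third. Their sum is at most

$$
\frac{C_0}{q}\left[\frac{\Delta}{\alpha T}+\alpha\Big(\frac{LM^2}{2}+\frac{4LMRBb}{C_0^2}\Big)\right]
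=\frac{C_0}{q}\left[\frac{\Delta}{\alpha T}+\alpha\,\frac{LB^2C_1}{2\epsilon C_0^2}\right],
$$

where we substituted $M=B\sqrt{\kappa/\epsilon}$. The prescribed $\alpha$ makes the two terms in the last bracket equal, and the expression becomes $\sqrt{2LB^2C_1\Delta}\,/\,(q\sqrt{\epsilon T})$. □
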